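# The Sharp Size–Sparsity Tradeoff for Stable Approximation of Oscillatory Textures

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no dictionary of polynomial size can stably approximate oscillatory textures $\cos(ag)h$ as economically as finite-width deep ReLU networks, whose connectivity is poly-logarithmic in the frequency $a$. In every dimension, we determine up to a constant factor the number of terms needed by the best dictionary with $M$ elements, for fixed accuracy and coefficients bounded in $\ell^2$. In one dimension this number is $\max_{k\ge2}(a^k/M)^{2/(k^2+k-2)}$. We also prove that the order of sparsity attained by wave atoms is optimal among all frame expansions. Finally, warped Weierstrass functions, which deep networks approximate with exponential accuracy, admit only a polynomial rate in every orthonormal basis.

## 1 Introduction

Perekrestenko, Grohs, Elbrächter, and Bölcskei [11] showed that one-dimensional oscillatory textures $\cos(ag)h$, with $g$ and $h$ analytic, can be approximated to within $\epsilon$ by ReLU networks of finite width and depth $\mathcal O(\log^2(a/\epsilon))$; see also [8]. Their benchmark is the wave atom system of Demanet and Ying [5], which needs a number of terms polynomial in $a$. For fixed $a$ the textures are analytic, so the advantage of networks lies in the dependence on $a$. The comparison concerns one particular dictionary, however, and larger ones are available, such as the chirplets of Candès [3].

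This paper asks how large a dictionary has to be in order to catch up with deep networks. We answer the question for arbitrary dictionaries and $\ell^2$-bounded coefficients. In one dimension, on the order of $a$, $a^{4/3}$, and $a^{7/4}$ dictionary elements allow on the order of $a^{1/2}$, $a^{1/3}$, and $a^{1/4}$ terms, respectively, and no fewer. Matching the $\log^2a$ weights of a network takes $2^{(1/4+o(1))\log^2a/\log\log a}$ elements. Theorem 4.3 gives the whole tradeoff in every dimension. Counting arguments cannot yield such bounds, as the metric entropy of the class is poly-logarithmic in $a$. We use a Fourier restriction estimate instead, which limits the set of polynomial phases with which any one function can be correlated.

The closest earlier separation is due to Elbrächter and Petersen [9]. They construct classes on which ReLU networks achieve a better rate than all normalized dictionaries with a lower Riesz bound. Such dictionaries are linearly independent, whereas our tradeoff quantifies the benefit of redundancy. In the setting of [9], we show that warped Weierstrass functions separate exponential from polynomial error decay.

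**Notation.** We fix $d\in\mathbb N$ and set $Q=[-1,1]^d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$ with the uniform probability measure, and $\|\cdot\|_p$ refers to Lebesgue measure. For a sequence $c$, we write $|c|_p$ for its $\ell^p$-norm and $|c|_0$ for its number of nonzero entries. We put $e(t)=e^{2\pi\mathrm it}$, and logarithms are binary. Unless stated otherwise, $C\ge1$ depends only on $d$ and may change between occurrences.

## 2 Setup and the tradeoff function

For $d=1$, the following are the classes $\mathcal S_1$ and $\mathcal F_{1,a}$ of [11].

**Definition 2.1.** *For $a>0$, let*
$$\mathcal S=\{g\in C^\infty(Q,\mathbb R):\|\partial^\alpha g\|_\infty\le\alpha!\text{ for all }\alpha\in\mathbb N_0^d\},\qquad \mathcal F_a=\{\cos(ag)h:g,h\in\mathcal S\}.$$

**Definition 2.2.** *A dictionary of size $M$ is a family of at most $M$ real functions $\varphi_j$ with $\|\varphi_j\|\le1$. It provides stable $N$-term approximation with accuracy $\epsilon$ if, for every $f\in\mathcal F_a$, there is a real vector $c$ with*
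$$\Big\|f-\sum_jc_j\varphi_j\Big\|\le\epsilon,\qquad |c|_0\le N,\qquad |c|_2\le1.$$
*The smallest $N$ achievable by a dictionary of size $M$ is denoted by $N_\epsilon(a,M)$.*

The dictionary may depend on $a$ and $\epsilon$, and $c$ may depend on $f$ in any way. The condition $|c|_2\le1$ holds, for example, for thresholding in an orthonormal basis or Parseval frame selected from a library. Weaker conditions are treated in Theorem 4.1.

Let
$$n_k=\binom{k+d}{d}-1,\qquad m_k=\binom{k+d}{d+1}.$$
There are $n_k$ multi-indices with $1\le|\alpha|\le k$, and the sum of any fixed coordinate $\alpha_i$ over them is $m_k$. The sum of their degrees is therefore $dm_k$. For $a>1$ and $M\ge a^d$, the tradeoff will be described by
$$\nu(a,M)=\max_{k\ge2}\Big(\frac{a^{n_k}}{M}\Big)^{1/(m_k-1)}.\tag{1}$$

**Lemma 2.3.** *The function*
$$\Psi(a,V)=V\prod_{\alpha\ne0}\max\{1,aV^{-|\alpha|/d}\}$$
*is a decreasing bijection from $V\in(1,a^{d/2}]$ onto $[a^d,\infty)$, with inverse $\nu(a,\cdot)$. In particular, the maximum in (1) is attained.*

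*Proof.* The numbers $aV^{-|\alpha|/d}$ decrease to zero with $|\alpha|$ and are at least $1$ for $|\alpha|\le2$. Hence $\Psi(a,V)=\max_{k\ge2}a^{n_k}V^{1-m_k}$. This is locally a maximum of finitely many continuous, strictly decreasing functions. It tends to infinity as $V\to1$ and equals $a^d$ at $V=a^{d/2}$. Finally, $\Psi(a,V)=M$ means that every term in (1) is at most $V$ and that one of them equals $V$. □

Our hard examples are drawn from the following distribution.

**Definition 2.4.** *A random phase of degree $k$ is a polynomial $g(x)=\sum_{1\le|\alpha|\le k}\gamma_\alpha x^\alpha$ with independent coefficients, where $\gamma_\alpha$ is uniform on $[\frac12(6d)^{-|\alpha|},(6d)^{-|\alpha|}]$.*

For every such $g$ and every multi-index $\beta$, we have on $Q$
$$\frac{|\partial^\beta g|}{\beta!}\le\sum_{\alpha\ne0}2^{|\alpha|}(6d)^{-|\alpha|}=\Big(1-\frac1{3d}\Big)^{-d}-1\le\frac12.\tag{2}$$
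Thus $g+t\in\mathcal S$ for $|t|\le1/2$. For $a\ge4$, both $\cos(ag)$ and $\sin(ag)$ therefore belong to $\mathcal F_a$, and at least one of them has norm at least $1/\sqrt2$.

## 3 Correlation with polynomial phases

This section bounds the operator
$$E_kf(\xi)=\int_Qf(x)\,e\Big(\sum_{1\le|\alpha|\le k}\xi_\alpha x^\alpha\Big)dx,\qquad \xi\in\mathbb R^{n_k}.$$
With a constant depending on $k$, the estimate we need is contained in Drury's restriction theorem [6] for $d=1$, and in Oberlin's [10] for $k=2$. Since $k$ will grow with $a$, we need a constant independent of $k$, and we give a complete proof. We start with $d=1$, using a dichotomy in the spirit of Bourgain and Guth [2].

**Proposition 3.1.** *Let $d=1$. There is an absolute constant $C_1\geq 1$ such that $\|E_kf\|_{k(k+1)}\le C_1\|f\|_2$ for all $k\in\mathbb N$ and $f\in L^2([-1,1],\mathbb C)$.*

*Proof.* The case $k=1$ is Plancherel's theorem. Let $k\ge2$, $q=k(k+1)$, and $K=(16k)^3$. Fix a ball $\Xi\subset\mathbb R^k$, and let $A<\infty$ be the norm of $E_k:L^2[-1,1]\to L^q(\Xi)$.

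Given $f$ with $\|f\|_2=1$, divide $[-1,1]$ into $K$ intervals $J$ with $\int_J|f|^2=1/K$. For fixed $\xi$, put
$$z_J=|E_k(f1_J)(\xi)|,\qquad \tau=\sum_Jz_J\ge|E_kf(\xi)|.$$
If some $z_J\ge\tau/(8k)$, then
$$\tau^q\le(8k)^q\sum_Jz_J^q.\tag{3}$$

Suppose instead that all $z_J<\tau/(8k)$. Call $J$ significant if $z_J\ge\tau/(2K)$. The significant intervals contribute at least $\tau/2$ to $\tau$. Add their contributions from left to right, and let $I_i$, $i=1,\dots,k$, be the interval at which the running sum first reaches $i\tau/(2k)$.

For $i<j$, the intervals strictly between $I_i$ and $I_j$ contribute at least
$$(j-i)\frac{\tau}{2k}-\frac{2\tau}{8k}\ge(j-i)\frac{\tau}{4k}.$$
By the Cauchy–Schwarz inequality, they contribute at most $\operatorname{dist}(I_i,I_j)^{1/2}$. Since $\prod_{i<j}\frac{j-i}{k}=\prod_{r=0}^{k-1}\frac{r!}{k^r}\ge e^{-k^2}$, the tuple $\mathbf I=(I_1,\dots,I_k)$ satisfies
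$$\Delta(\mathbf I):=\prod_{i<j}\operatorname{dist}(I_i,I_j)\ge e^{-2k^2}(\tau/4)^{k(k-1)}.$$
As $q=2k+k(k-1)$ and all $I_i$ are significant,
$$\tau^q\le(2K)^{2k}4^{k(k-1)}e^{2k^2}\Delta(\mathbf I)\prod_iz_{I_i}^2\le C^q\Delta(\mathbf I)\prod_iz_{I_i}^2.\tag{4}$$

Now consider any increasing tuple $\mathbf I$ with $\Delta(\mathbf I)>0$. The map $(x_1,\dots,x_k)\mapsto(\sum_ix_i^j)_{j=1}^k$ is injective on $I_1\times\dots\times I_k$, by Newton's identities. Its Jacobian has modulus $k!\prod_{i<j}|x_i-x_j|\ge\Delta(\mathbf I)$. Changing variables and applying Plancherel's theorem gives
$$\Delta(\mathbf I)\int_{\mathbb R^k}\prod_i|E_k(f1_{I_i})|^2\,d\xi\le\prod_i\|f1_{I_i}\|_2^2=K^{-k}.$$
There are at most $K^k$ tuples. Integrating (3) and (4) over $\Xi$ and taking the supremum over $f$ therefore yields
$$A^q\le(8k)^qK^{1-q/2}A^q+C^q\le\tfrac12A^q+C^q,$$
where we used $q/2-1\ge q/3$. Hence $A\le2C$, independently of $\Xi$ and $k$. □

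The multivariate statement follows by induction on the dimension. Its proof is given in Appendix B.

**Proposition 3.2.** *There is a constant $C_d$ such that $\|E_kf\|_{2m_k}\le C_d\|f\|_2$ for all $k\in\mathbb N$ and $f\in L^2(Q,\mathbb C)$.*

**Corollary 3.3.** *Let $g$ be a random phase of degree $k$. For all $a>0$ and all real $\varphi\in L^2(Q)$,*
$$\mathbb E\,|\langle e^{\mathrm iag},\varphi\rangle|^{2m_k}\le a^{-n_k}(C\|\varphi\|)^{2m_k}.$$

*Proof.* The inner product equals $2^{-d}E_k\varphi(a\gamma/2\pi)$. The vector $a\gamma/2\pi$ is uniform on a box of volume $(a/4\pi)^{n_k}(6d)^{-dm_k}\ge a^{n_k}(24\pi d)^{-dm_k}$. Apply Proposition 3.2. □

## 4 Approximation of oscillatory textures

We first prove the lower bound.

**Theorem 4.1.** *Let $a\ge4$ and $M\ge a^d$. For every dictionary of size $M$, there is an $f\in\mathcal F_a$ such that $\|f-\sum_jc_j\varphi_j\|\le1/2$ implies*
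$$|c|_0\ge\frac{\nu(a,M)}{C\max\{1,|c|_2\}^3}\qquad\text{and}\qquad |c|_1\ge\frac{\nu(a,M)^{1/3}}{C}.\tag{5}$$

*Proof.* Let $k$ attain the maximum $\nu=\nu(a,M)$, and set $q=2m_k$ and $\theta=\frac12-\frac1q$. As $m_k\ge3$, we have $\frac13\le\theta<\frac12$. Summing Corollary 3.3 over the dictionary, we find a phase $g$ with
$$\Big(\sum_j|\langle e^{\mathrm iag},\varphi_j\rangle|^q\Big)^{1/q}\le C(Ma^{-n_k})^{1/q}=C\nu^{-\theta}.$$
Choose $f\in\{\cos(ag),\sin(ag)\}$ with $\|f\|\ge1/\sqrt2$. Since $\varphi_j$ is real, $|\langle f,\varphi_j\rangle|\le|\langle e^{\mathrm iag},\varphi_j\rangle|$. With $1/q'=1-1/q=1/2+\theta$, Hölder's inequality gives
$$\frac17\le\|f\|\Big(\|f\|-\frac12\Big)\le\sum_jc_j\langle f,\varphi_j\rangle\le C\nu^{-\theta}|c|_{q'}.$$
Both claims follow from $|c|_{q'}\le|c|_0^\theta|c|_2$, $|c|_{q'}\le|c|_1$, and $\nu>1$. □

The matching construction uses localized polynomial phases. It extends the chirplet idea of [3] from quadratic phases to arbitrary degree.

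**Proposition 4.2.** *For $\epsilon\in(0,1/2]$, there is an $R\le C\log^d(1/\epsilon)$ with the following property. For all $a\ge4$ and $M\ge a^d$, some dictionary of size $RM$ provides stable approximation with accuracy $\epsilon$ and at most $R\nu(a,M)$ terms.*

*Proof.* Let $\nu=\nu(a,M)$ and $s=\lceil12\nu^{1/d}\rceil$. Partition $Q$ into $s^d\le13^d\nu$ congruent cubes, each parametrized as $x=x_0+t/s$, $t\in Q$.

Let $\mathcal P$ consist of the polynomials $\sum_{\alpha\ne0}p_\alpha t^\alpha$ with $p_\alpha\in4^{-|\alpha|}\mathbb Z$ and $|p_\alpha|\le as^{-|\alpha|}$. The number of choices for $p_\alpha$ is
$$1+2\lfloor a(4/s)^{|\alpha|}\rfloor\le\max\{1,a(12/s)^{|\alpha|}\}\le\max\{1,a\nu^{-|\alpha|/d}\}.$$
Hence $\#\mathcal P\le M/\nu$ by Lemma 2.3.

Let $g,h\in\mathcal S$ and fix a cube. By Taylor's theorem, $g$ and $h$ are represented on this cube by power series in $t$ with coefficients bounded by $s^{-|\alpha|}$. Round the nonconstant coefficients of $ag$ toward zero to obtain $P\in\mathcal P$.

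The norm $\|\sum u_\alpha t^\alpha\|_*=\sum2^{|\alpha|}|u_\alpha|$ is submultiplicative, and
$$\|h\|_*\le2^d,\qquad \|ag-ag(x_0)-P\|_*\le\sum_\alpha2^{-|\alpha|}=2^d.$$
Therefore $he^{\mathrm iag}=e^{\mathrm iP}u$ with $\|u\|_*\le2^de^{2^d}$. For $r=\lceil\log(2^de^{2^d}/\epsilon)\rceil$, the terms of $u$ of degree at least $r$ sum to at most $2^{-r}\|u\|_*\le\epsilon$ in modulus.

On each cube, fix an orthonormal basis of the polynomials of degree less than $r$, extended by zero. Multiply its elements by all $e^{\mathrm iP}$, $P\in\mathcal P$, and put the real and imaginary parts into the dictionary. This gives at most $RM$ functions, with $R=2(13r)^d$.

Selecting one $P$ per cube as above yields a complex orthonormal system $(\phi_j)$ whose span is within $\epsilon$ of $he^{\mathrm iag}$. The orthogonal projection $\sum z_j\phi_j$ satisfies $|z|_2\le\|h\|\le1$. Its real part,
$$\sum_j(\operatorname{Re}z_j\operatorname{Re}\phi_j-\operatorname{Im}z_j\operatorname{Im}\phi_j),$$
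is the required approximation of $\cos(ag)h$. □

Together, these two statements give our main result.

**Theorem 4.3.** *For $\epsilon\in(0,1/2]$, there is a $C_\epsilon\le C\log^{3d/2}(1/\epsilon)$ such that, for all $a\ge4$ and $M\ge C_\epsilon a^d$,*
$$C^{-1}\nu(a,M)\le N_\epsilon(a,M)\le C_\epsilon\,\nu(a,M).$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $C_\epsilon=R^{3/2}$ and apply Proposition 4.2 with $M/R$ in place of $M$. Since $m_k-1\ge2$, (1) gives $\nu(a,M/R)\le\sqrt R\,\nu(a,M)$. □

**Remark 4.4.** *The restriction on $M$ is necessary up to the constant. The proof of Theorem 4.1 with $k=1$ shows that stable approximation is impossible for $M<a^d/C$, whatever the number of terms.*

## 5 Frames and the warped Weierstrass function

Wave atoms are used by retaining the largest coefficients of one fixed linear transform. We next show that, for this procedure, redundancy does not improve on the order $\nu(a,a^d)=a^{d/2}$. Throughout this section, $(\psi_j)$ is a possibly infinite real sequence satisfying
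$$\sum_j|\langle f,\psi_j\rangle|^2\le\|f\|^2\quad\text{for all }f\in L^2(Q).\tag{6}$$
Every frame satisfies (6) after rescaling.

**Lemma 5.1.** *If $g$ is a random phase of degree $2$ and $a\ge1$, then*
$$\mathbb E\sum_j|\langle e^{\mathrm iag},\psi_j\rangle|^{2d+4}\le Ca^{-d(d+1)/2}.$$

*Proof.* Let $r=\lceil3a\rceil$, and let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $2r$. Taylor's formula for the exponential and $|g|\le1/2$ give
$$\|e^{\mathrm iag}-\Pi e^{\mathrm iag}\|\le(a/2)^r/r!\le2^{-a}.$$
By (6), replacing $\psi_j$ by $\Pi\psi_j$ thus changes the coefficient sequence by at most $2^{-a}$ in $\ell^2$, and hence also in $\ell^{2d+4}$.

Applying (6) to an orthonormal basis of the range of $\Pi$ shows that $\sum_j\|\Pi\psi_j\|^2\le(8a)^d$. Moreover, $\|\Pi\psi_j\|\le1$. The claim follows by summing Corollary 3.3 over the $\Pi\psi_j$, since $m_2=d+2$ and $n_2-d=d(d+1)/2$. □

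**Theorem 5.2.** *For every $a\ge4$, there is an $f\in\mathcal F_a$ with $\|f\|^2\ge1/2$ such that every set $I$ of $N$ indices satisfies*
$$\sum_{j\in I}|\langle f,\psi_j\rangle|^2\le C\big(Na^{-d/2}\big)^{\frac{d+1}{d+2}}.$$

*Proof.* Take a phase $g$ for which the sum in Lemma 5.1 does not exceed its expectation. Let $f$ be whichever of $\cos(ag)$ and $\sin(ag)$ has the larger norm, and apply Hölder's inequality on $I$. □

Every frame therefore needs at least on the order of $a^{d/2}$ coefficients to capture a fixed fraction of the energy. For $d=2$, this is the order attained by wave atoms in [5].

We now turn to a class with no large parameter. Let $d=1$, $p\in(0,1/2)$, and $b>1/p$, and consider the Weierstrass function and its warpings,
$$W(t)=\sum_{l\ge0}p^l\cos(\pi b^lt),\qquad \mathcal W=\{W\circ g:g\in\mathcal S\}.$$
The function $W$ is Hölder continuous with exponent $H=\log(1/p)/\log b\in(0,1)$.

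By [11, Lemma 3.5 and Proposition 5.4], finite-width ReLU networks approximate $g\in\mathcal S$ uniformly to within $\delta$ at depth $\mathcal O(\log^2(1/\delta))$, and $W$ on $[-2,2]$ to within $\epsilon$ at depth $\mathcal O(\log^3(1/\epsilon))$. Composing them with $\delta=\epsilon^{1/H}$ shows that networks with $N$ weights approximate $\mathcal W$ with error $2^{-\Omega(N^{1/3})}$. The function $W$ itself has an exponentially convergent expansion in sinusoids. The next result, proved in Appendix B, shows that no basis or frame retains this property under warping.

**Theorem 5.3.** *The following hold for all $N\in\mathbb N$, with $\kappa>0$ depending on $p$, $b$, and the frame or Riesz bounds.*

1. *For every frame $(\psi_j)$ of $L^2[-1,1]$,*
$$\sup_{f\in\mathcal W}\ \inf_{\#I\le N}\Big(\sum_{j\notin I}|\langle f,\psi_j\rangle|^2\Big)^{1/2}\ge\kappa N^{-2H}.$$
2. *Let $(\varphi_j)$ satisfy $\|\varphi_j\|\le1$ and a lower Riesz bound $\|\sum c_j\varphi_j\|\ge A|c|_2$, with $A>0$, for all finitely supported $c$. Then*
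$$\sup_{f\in\mathcal W}\ \inf_{|c|_0\le N}\Big\|f-\sum_jc_j\varphi_j\Big\|\ge\kappa N^{-5H-1/2}.$$

## 6 Polynomial size is not enough

We finally evaluate the tradeoff in two regimes. The first is immediate from Theorem 4.3.

**Corollary 6.1.** *For fixed $K>d$ and $\epsilon\in(0,1/2]$, we have $N_\epsilon(a,a^K)=\Theta(a^{\sigma_d(K)})$ as $a\to\infty$, where*
$$\sigma_d(K)=\max_{k\ge2}\frac{n_k-K}{m_k-1}>0.$$

The graph of $\sigma_d$ is a polygon whose first vertices $(K,\sigma_d(K))$ are as follows.

| | first | second | third | fourth |
|---|---|---|---|---|
| $d=1$ | $(1,\,1/2)$ | $(4/3,\,1/3)$ | $(7/4,\,1/4)$ | $(11/5,\,1/5)$ |
| $d=2$ | $(2,\,1)$ | $(3,\,2/3)$ | $(9/2,\,1/2)$ | $(32/5,\,2/5)$ |

The second regime includes poly-logarithmic sparsity. Here it is essential that the constants in Section 3 do not depend on $k$.

**Theorem 6.2.** *Fix $\epsilon\in(0,1/2]$, and let $a,N\to\infty$ with $\log N=o(\log a)$. The smallest size $M$ of a dictionary providing stable $N$-term approximation of $\mathcal F_a$ with accuracy $\epsilon$ satisfies*
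$$\log M=(1+o(1))\,\frac{d^d}{(d+1)!}\,\frac{(\log a)^{d+1}}{(\log N)^d}.$$

*Proof.* Theorem 4.1, Proposition 4.2, and Lemma 2.3 give, for large $a$ and $N$,
$$\Psi(a,CN)\le\max\{M,a^d\}\le R\,\Psi(a,N/R).$$
For $V\in\{CN,N/R\}$, we have $\log V\sim\log N$ and $t:=d\log a/\log V\to\infty$. Comparing the sum with an integral yields
$$\log\Psi(a,V)=\log V+\log a\sum_{\alpha\ne0}\Big(1-\frac{|\alpha|}{t}\Big)_+\sim\frac{t^d\log a}{(d+1)!}.$$
This eventually exceeds $d\log a$, so the maximum above equals $M$. □

For $d=1$ and $N=\Theta(\log^2a)$, we obtain the size stated in the introduction.

**Remark 6.3.** *The separation persists if only the individual coefficients are bounded, as in the framework of [1]. If $|c_j|\le B$, then (5) gives $NB\ge\nu(a,M)^{1/3}/C$. For dictionaries of polynomial size, $N$ and $B$ therefore cannot both be $a^{o(1)}$. We do not claim that this exponent is sharp. Nor do we prove a lower bound for redundant dictionaries with unrestricted coefficients, a problem related to lower bounds for linear data structures [7].*

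## A Two rearrangement inequalities

For nonzero $G\in L^2([-1,1],\mathbb C)$, let $G^*$ be the decreasing rearrangement of $|G|$ on $(0,\infty)$, and set
$$T(b)=\int_0^\infty G^*(u)^2u^b\,du,\qquad b\ge0.$$
The function $T$ is positive and finite, and it is log-convex by Hölder's inequality.

**Lemma A.1.** *For every real monic polynomial $\omega$ of degree $r\ge0$ and every $t>0$,*
$$\int|G|^2|\omega|^t\,dy\ge4^{-rt}T(rt).$$

*Proof.* For $r=0$, equality holds. For $r\ge1$, Pólya's inequality [12] states that $\{y\in\mathbb R:|\omega(y)|\le v^r\}$ has measure at most $4v$. With $\rho=4|\omega|^{1/r}$, the set $\{\rho\le u\}$ thus has measure at most $u$, so that
$$\int_{\rho>u}|G|^2\,dy\ge\int_u^\infty G^*(v)^2\,dv.$$
Multiply by $rt\,u^{rt-1}$ and integrate over $u>0$. □

The second inequality is a variant of Carlson's [4].

**Lemma A.2.** *Let $\beta,\delta\in(0,1)$ and $p=2/(1+\beta)$. Let finitely many numbers $\beta_r\ge0$ have weighted mean $\sum_rw_r\beta_r=\beta$, where $w_r>0$ and $\sum_rw_r=1$. Suppose that they split into two groups whose weighted means are at most $b_-=(1-\delta)\beta$ and at least $b_+=(1+\delta)\beta$, respectively. Then*
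$$\|G\|_p^2\le\frac4\delta\prod_rT(\beta_r)^{w_r}.$$

*Proof.* Choose $S,U>0$ with $T(b_\pm)=SU^{b_\pm}$. Log-convexity gives $T(b)\ge SU^b$ for all $b\ge0$ outside $(b_-,b_+)$. Jensen's inequality within each group therefore yields $\prod_rT(\beta_r)^{w_r}\ge SU^\beta$.

Let $\Omega(u)=\max\{(u/U)^{b_-},(u/U)^{b_+}\}$. Then $\int(G^*)^2\Omega\le2S$ and $\int_0^\infty\Omega^{-1/\beta}=2U/\delta$. By Hölder's inequality,
$$\|G\|_p^2\le\Big(\int(G^*)^2\Omega\Big)\Big(\int\Omega^{-1/\beta}\Big)^\beta\le\frac4\delta SU^\beta.\qquad\square$$

## B Proofs

### B.1 Proof of Proposition 3.2

*Proof.* We use induction on $d$, starting from Proposition 3.1. By Plancherel's theorem we may assume $k\ge2$. Let $d\ge2$, $m=m_k$, and $\|f\|_2=1$, and write $x=(x',y)$ with $y\in[-1,1]$.

*Separating the last variable.* Decompose the phase as
$$\sum_{j=1}^k\zeta_jy^j+P_\eta(x',y),\qquad P_\eta(0,y)=0,$$
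where $\eta$ collects the coefficients of the monomials involving $x'$. Put
$$G_\eta(y)=\int f(x',y)\,e(P_\eta(x',y))\,dx'.$$
Then $E_kf(\zeta,\eta)$ is the univariate operator applied to $G_\eta$ and evaluated at $\zeta$.

Set $\beta=1-\binom{k+1}{2}/m$ and $p=2/(1+\beta)$. Since $m\ge\binom{k+2}{3}\ge\frac43\binom{k+1}{2}$, we have $1/4\le\beta<1$. Riesz–Thorin interpolation between Proposition 3.1 and the trivial $L^1\to L^\infty$ bound shows that the univariate operator maps $L^p$ to $L^{2m}$ with norm at most $C_1$. Hence
$$\|E_kf\|_{2m}^{2m}\le C_1^{2m}\int\|G_\eta\|_p^{2m}\,d\eta.\tag{7}$$

*Applying the induction hypothesis on $k$ slices.* For $r=0,\dots,k-1$, let
$$\lambda_r=\binom{k-r+d-1}{d-1}-1,\qquad \mu_r=\binom{k-r+d-1}{d}.$$
These are the numbers $n_{k-r}$ and $m_{k-r}$ in dimension $d-1$. They satisfy
$$\sum_r\mu_r=m,\qquad \sum_rr\lambda_r=m-\binom{k+1}{2}=\beta m.\tag{8}$$
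The second sum is the sum of $\alpha_d$ over all monomials occurring in $P_\eta$.

Let $w(y)=\|f(\cdot,y)\|_2$, which we may assume to be finite everywhere. Then $w^2dy$ is a probability measure. Put $F_\eta=|G_\eta|/w$, with $F_\eta=0$ where $w=0$.

For distinct $y_0,\dots,y_{k-1}$, expand in the Newton basis $\omega_r(y)=\prod_{i<r}(y-y_i)$:
$$P_\eta(x',y)=\sum_{r=0}^{k-1}\omega_r(y)R_r(x').$$
Here $R_r$ ranges over the $\lambda_r$-dimensional space of polynomials of degree at most $k-r$ without constant term. The change of variables from $\eta$ to the coefficients of the $R_r$ is unitriangular, and thus preserves Lebesgue measure.

The value $G_\eta(y_r)$ depends only on $R_0,\dots,R_r$. For fixed $R_0,\dots,R_{r-1}$, it is obtained by applying the $(d-1)$-variate operator $E_{k-r}$ to $f(\cdot,y_r)$ times a unimodular function, and evaluating at the coefficients of $\omega_r(y_r)R_r$. Integrating successively over $R_{k-1},\dots,R_0$ and using the induction hypothesis, we get
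$$\int\prod_rF_\eta(y_r)^{2\mu_r}|\omega_r(y_r)|^{\lambda_r}\,d\eta\le C_{d-1}^{2m}.$$
Averaging over the slices gives
$$\int\Lambda(\eta)\,d\eta\le C_{d-1}^{2m},\qquad \Lambda(\eta):=\int\prod_rF_\eta(y_r)^{2\mu_r}|\omega_r(y_r)|^{\lambda_r}w(y_r)^2\,dy_0\cdots dy_{k-1}.\tag{9}$$

*Bounding $\Lambda$ from below.* Fix $\eta$ with $G_\eta\ne0$. Let $T$ be associated with $G_\eta$ as in Appendix A, and set $\beta_r=r\lambda_r/\mu_r$. For every real monic $\omega$ of degree $r$, Jensen's inequality and Lemma A.1 give
$$\int F_\eta^{2\mu_r}|\omega|^{\lambda_r}w^2\,dy\ge\Big(\int|G_\eta|^2|\omega|^{\lambda_r/\mu_r}\,dy\Big)^{\mu_r}\ge4^{-r\lambda_r}T(\beta_r)^{\mu_r}.$$
Integrating successively over $y_{k-1},\dots,y_0$ and using (8), we conclude that
$$\Lambda(\eta)\ge4^{-m}\prod_rT(\beta_r)^{\mu_r}.\tag{10}$$

We apply Lemma A.2 with weights $\mu_r/m$, for which the mean of the $\beta_r$ is $\beta$ by (8). The first group consists of the indices $r\le k/(9d)$. For these,
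$$\beta_r\le\frac{rd}{k-r}\le\frac18\le\frac\beta2.$$
This group contains at least $k/(9d)$ indices. As $\mu_r$ decreases with $r$, its total weight $v$ is at least $1/(9d)$. The second group is nonempty, since the overall mean is $\beta$, and its mean is at least
$$\beta\,\frac{1-v/2}{1-v}\ge\beta\Big(1+\frac v2\Big).$$
Lemma A.2 therefore applies with $\delta=1/(18d)$. Together with (10), it gives $\|G_\eta\|_p^{2m}\le(288d)^m\Lambda(\eta)$. In view of (7) and (9), the proposition holds with $C_d=\sqrt{288d}\,C_1C_{d-1}$. □

### B.2 Proof of Theorem 5.3

*Proof.* Constants in this proof may depend on $p$, $b$, and the frame or Riesz bounds. In case 1, let $Tf=(\langle f,\psi_j\rangle)_j$. In case 2, let $T$ be the map $\sum c_j\varphi_j\mapsto c$, extended by continuity to the closed span and by zero to its orthogonal complement. In both cases $T:L^2\to\ell^2$ is bounded, so its coordinate functionals satisfy (6) after rescaling.

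Let $g$ be a random phase of degree $2$ and let $s\in\mathbb N$. We isolate the frequencies near $\pi b^s$ through the second difference
$$u=p^{-s}\big(2W(g)-W(g+b^{-s})-W(g-b^{-s})\big)=\sum_{l\ge0}v_l\cos(\pi b^lg),$$
where $v_l=4p^{l-s}\sin^2(\pi b^{l-s}/2)$. By (2) and $b>2$, all three warped functions belong to $\mathcal W$. We have $v_s=4$ and
$$0\le v_l\le\pi^2b^{-H(l-s)}\min\{1,b^{2(l-s)}\}.$$
Consequently $\sum_lv_l\le C$ and $\sum_lv_lb^{-l/6}\le Cb^{-s/6}$. Lemma 5.1 and Minkowski's inequality give $(\mathbb E|Tu|_6^6)^{1/6}\le Cb^{-s/6}$.

Since $g'\ge1/36$ and $|g''|\le1/18$, integration by parts yields $|\langle\cos(\lambda g),1\rangle|\le C/|\lambda|$. All nonzero numbers $b^l\pm b^s$ have modulus at least $b^s/2$. Hence $\langle u,\cos(\pi b^sg)\rangle=2+\mathcal O(b^{-s})$, uniformly in $g$. For every $s$ beyond some $s_0$, we can therefore fix $g$ such that
$$\|u\|\ge1,\qquad |Tu|_6\le Cb^{-s/6}.\tag{11}$$

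Let $\Gamma$ be any number exceeding the supremum to be estimated, and put $\delta=4p^{-s}\Gamma$.

In case 1, the sequence $Tu$ has $\ell^2$-norm at most $\delta$ outside some set of at most $3N$ indices. The lower frame bound and (11) give
$$C^{-1}\le|Tu|_2\le C(3N)^{1/3}b^{-s/6}+\delta.$$
Take the smallest $s\ge s_0$ with $b^s\ge C'N^2$, where $C'$ is sufficiently large. Then $\delta$ is bounded below by a positive constant. As $p^s=b^{-sH}$, we obtain $\Gamma\ge\kappa N^{-2H}$.

In case 2, there is a vector $c$ with $|c|_0\le3N$ and $\|u-\sum c_j\varphi_j\|\le\delta$, whence $|Tu-c|_2\le C\delta$. Hölder's inequality on the support of $c$ and (11) give
$$1-\delta\le|c|_1\le C(3N)^{5/6}b^{-s/6}+C(3N)^{1/2}\delta.$$
Take the smallest $s\ge s_0$ with $b^s\ge C'N^5$. Then $\delta\ge N^{-1/2}/C$, and hence $\Gamma\ge\kappa N^{-5H-1/2}$. □
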